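# On the Rate of the Cyclic Steepest Descent Method with Long Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cyclic steepest descent method uses each exact line search stepsize for $m$ iterations. On a strictly convex quadratic with $n$ distinct eigenvalues it is superlinear from almost every starting point if $n<2m$, but little is known about its speed for larger $n$. We show that long cycles lead to the rate of the conjugate gradient (CG) method, in two settings. First let the stepsize of each cycle have a random relative perturbation of size $\eta$. Consider the worst almost sure convergence factor over all dimensions, all starting points and all spectra in a given finite union of intervals. This tends to the CG factor of that set as $\eta\to0$ and $m\eta\to\infty$. For small $\eta$, and $m\eta$ below the condition number, the gain over steepest descent is at least nearly of order $\sqrt{m\eta}$. Secondly, for the unperturbed method, the same limiting upper bound holds from almost every starting point when $2m\le n\le m^{1+o(1)}$. We also show that for $n>2m$ the unperturbed method almost never converges doubly exponentially. All the rates are asymptotic. The proofs rest on a minimum principle for the logarithmic terms that are neglected in the simplified method of Dai and Fletcher.

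## 1 Introduction

Gradient methods that reuse old stepsizes, such as the Barzilai-Borwein (BB) method [1], are often competitive with CG methods. Dai and Fletcher [2] studied their asymptotic behaviour in the hope of explaining this. They found a mechanism for superlinear convergence in low dimensions, and observed that it stops working as the dimension grows. In this paper we study what takes its place.

We consider the minimization of
$$f(\mathbf x)=\tfrac12\mathbf x^TA\mathbf x+\mathbf b^T\mathbf x, \tag{1.1}$$
where $A$ is symmetric positive definite, with $n$ distinct eigenvalues and condition number at most $\kappa$. Let $\mathbf g^{(j)}$ be the gradient at $\mathbf x^{(j)}$, and fix $m\ge2$. Cycle $k=0,1,2,\ldots$ consists of the iterations
$$\mathbf x^{(j+1)}=\mathbf x^{(j)}-\alpha_k\mathbf g^{(j)},\qquad mk\le j<mk+m, \tag{1.2}$$
where
$$\alpha_k=\frac{\theta_k}{\mu_k},\qquad \mu_k=\frac{\mathbf g^{(mk)T}A\mathbf g^{(mk)}}{\mathbf g^{(mk)T}\mathbf g^{(mk)}}. \tag{1.3}$$
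The choice $\theta_k=1$ is the cyclic steepest descent stepsize (CSDS) method of [5], which we call the *exact method*. In the *perturbed method* the $\theta_k$ are independent and uniform on $[1-\eta,1+\eta]$, where $0<\eta\le\frac1{10}$. This is a small version of the random relaxation of Raydan and Svaiter [13], and it can also be viewed as a slightly inexact line search.

We measure speed by the convergence factor
$$\rho=\limsup_{j\to\infty}\|\mathbf g^{(j)}\|^{1/j}.$$
Throughout, $E\subset(0,\infty)$ denotes a finite union of nondegenerate compact intervals. Its *CG factor* is
$$\rho_E=\lim_{j\to\infty}\Big(\min_{\deg P\le j,\ P(0)=1}\ \max_{\lambda\in E}|P(\lambda)|\Big)^{1/j}. \tag{1.4}$$
This is the best factor that CG can guarantee, independently of the dimension, for spectra in $E$ (see [4]). For an interval whose endpoints have ratio $\kappa$, it equals $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

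We first summarise existing results. By neglecting certain logarithmic terms, Dai and Fletcher [2] obtain a *simple CSDS method*, which predicts a transition from superlinear to linear convergence at $n=2m$. Gu [6] has proved that for $n<2m$ the exact method converges doubly exponentially from almost every starting point. For $n>2m$ the simple method does not converge at all, so it predicts no rate. The general $R$-linear theory [3, 9] gives factors of the form $1-c/\kappa$, as for steepest descent.

No better order is possible for every starting point. If the gradient consists of equal components for the two extreme eigenvalues, the exact method has $\rho=(\kappa-1)/(\kappa+1)$ for every $m$, where $\kappa$ is the condition number. Yang and Yuan [16] show that this is also the sharp worst case for the BB method, and Li, Jiang and Hong [8] show that BB is only linear on open sets of problems when $n\ge4$. Gradient methods with the CG rate are known, in which the inverse stepsizes are deliberately placed at Leja points [14] or given an arcsine distribution [7, 10]. The formula (1.3) contains no such design.

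Our main result is that it nevertheless finds the optimal rate. For the perturbed method, the worst almost sure value of $\rho$ over all $n$, all starting points and all spectra in $E$ tends to $\rho_E$ as $\eta\to0$ and $m\eta\to\infty$. Moreover, for $0<\epsilon<\frac12$ and $\eta$ sufficiently small, almost surely
$$\rho\le\exp\big(-c\,\min\{m\eta,\kappa\}^{1/2-\epsilon}/\kappa\big), \tag{1.5}$$
where $c>0$ depends only on $\epsilon$. For the exact method we prove that $\rho\le e^\delta\rho_E$ from almost every starting point when $2m\le n\le m^{1+\beta_0}$, where $\beta_0>0$ depends only on $E$ and $\delta>0$. We do not obtain a dimension-free result for the exact method.

The paper is organized as follows. In Section 2 we bound the log terms by a kernel that satisfies a minimum principle. In Section 3 we deduce that convergence is fast unless many cycles miss the dominant eigencomponents. Such cycles are shown to be rare for the perturbed method in Section 4, and for the exact method in Section 5. The scope of the results is discussed in Section 6.

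## 2 The Log Terms of the CSDS method

After scaling, rotating and combining the components that belong to a multiple eigenvalue, we can assume that
$$A=\mathrm{diag}(\lambda_1,\ldots,\lambda_n),\qquad 1\ge\lambda_1>\cdots>\lambda_n\ge1/\kappa .$$
When a set $E$ is given, we take $\max E=1$ and $\kappa=1/\min E$. We assume that the method does not terminate, since otherwise $\rho=0$. As in [2] we put $p_i^{(k)}=\log|g_i^{(mk)}|$, so that
$$p_i^{(k+1)}=p_i^{(k)}+m\log|1-\alpha_k\lambda_i|, \tag{2.1}$$
and we write $q_1^{(k)}\ge q_2^{(k)}$ for the two largest of these numbers. We also define
$$h_k=\frac1m\log\|\mathbf g^{(mk)}\|,\qquad S_k=\sum_{l<k}\alpha_l .$$
Since $0.9\le\alpha_k\le1.1\kappa$, the growth within a cycle is bounded, and $\log\rho=\limsup h_k/k$.

The symbols $C$ and $O(1)$ denote quantities that are bounded independently of $k$, but may depend on the problem and on all the parameters. A constant such as $C_w$ depends only on its subscript. Constants may change from line to line.

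We begin with a version of the usual componentwise argument [3, 9, 12].

**Lemma 2.1** *For all $j\le k$ we have $h_k\le h_j-(S_k-S_j)/\kappa+C$. In particular,*
$$S_k\le\kappa(h_0-h_k)+O(1)\qquad\text{and}\qquad\rho\le e^{-0.9/\kappa}. \tag{2.2}$$

**Proof** Fix $j$, and for $k\ge j$ let $y_i=|g_i^{(mk)}|\,e^{m(S_k-S_j)/\kappa}/\|\mathbf g^{(mj)}\|$. Initially $y_i\le1$, and a cycle multiplies $y_i$ by at most $(4\kappa)^m$. Suppose that $\sum_{r>i}y_r^2\le Y^2$ for all $k\ge j$, which is true with $Y=0$ when $i=n$.

If $y_i>3Y$, then $\mu_k\ge0.9\lambda_i$, and so $\alpha_k\lambda_i\le\frac54$. Because $|1-t|\le e^{-t}$ on $[0,\frac54]$, such a cycle does not increase $y_i$. Hence $y_i\le\max\{1,3Y(4\kappa)^m\}$ throughout, and the result follows by downward induction on $i$. *q.e.d.*

The log terms in (2.1) are values of $K_0(x)=\log|1-e^x|=x_++\log(1-e^{-|x|})$, where $x_+=\max\{x,0\}$. The stepsizes will be located only to within a relative error $w$, so for $0<w\le\frac14$ we introduce the continuous function
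$$K_w(x)=(1+w)x_++we^{-|x|}+\log(1-e^{-|x|-w}). \tag{2.3}$$
It decreases to $K_0$ as $w\downarrow0$. From $e^{-|x|}\ge1-|x|$ we get $(x+w)_+\le(1+w)x_++we^{-|x|}$, and hence
$$K_0(x+y)\le K_w(x)\qquad\text{if }|y|\le w. \tag{2.4}$$
The reason for this particular bound is that it retains the minimum principle of logarithmic potential theory.

**Lemma 2.2** *If $u(x)=\sum_{l=1}^NK_w(x-x_l)$ with $N\ge1$, then $u(x)\ge\min_lu(x_l)$ for all real $x$.*

**Proof** We have $K_w(x)=(1+w)x_+-\sum_{r\ge1}c_re^{-r|x|}$, where $c_1=e^{-w}-w>0$ and $c_r=e^{-rw}/r$ for $r\ge2$. The series converges uniformly, so it suffices to treat the kernel $K$ obtained by keeping the terms $r\le J$, for any $J\ge1$. Let
$$G(z)=\frac{1+w}z+\sum_{r=1}^J\frac{2rc_r}{z+r^2}.$$
The distribution $K''$ has Fourier transform $\xi^2G(\xi^2)$. The function $G$ decreases between its poles, so it has $J$ simple negative zeros $-b_r^2$, with $b_r>0$. Thus
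$$\frac1{zG(z)}=d_0+\sum_{r=1}^J\frac{d_r}{z+b_r^2},$$
where $d_0>0$ and $d_r=-1/(b_r^2G'(-b_r^2))>0$.

Let $\phi_r(x)=\frac12b_re^{-b_r|x|}$, which is a probability density. For functions of at most linear growth define
$$Lv=d_0v''+\sum_rd_r(\phi_r*v-v)=d_0v''+\sum_rd_rb_r^{-2}\,\phi_r*v''.$$
Taking Fourier transforms shows that $LK$ is the unit mass at zero. Also $L$ annihilates linear functions.

The function $\tilde K(x)=K(x)-\frac12(1+w)x$ tends to $+\infty$ as $|x|\to\infty$, and $u$ is bounded below. So for $t>0$ the function $v(x)=u(x)+t\tilde K(x-x_1)$ attains its minimum. Away from the points $x_l$ it is smooth and satisfies $Lv=0$. At a smooth global minimizer, however, $v''\ge0$ and $\phi_r*v>v$, so that $Lv>0$. Therefore the minimum is attained at some $x_l$, and we let $t\to0$. *q.e.d.*

We shall integrate $K_0$ against two measures. First, termwise integration gives
$$\int_{-\infty}^\infty K_0(x)e^{-\gamma x}dx=\frac1{\gamma^2}-\sum_{r\ge1}\frac2{r^2-\gamma^2}=\frac\pi\gamma\cot\pi\gamma,\qquad0<\gamma<1. \tag{2.5}$$
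The change of sign at $\gamma=\frac12$ is the source of the square root in (1.5).

Secondly, let $G_E$ be the Green function of the complement of $E$ in the extended plane, and let $\omega$ be the harmonic measure on $E$ seen from $0$, which is a probability measure. It is classical (see [4, 11]) that $\log\rho_E=-G_E(0,\infty)$, and that for $\alpha>0$
$$\int_E\log|1-\alpha\lambda|\,d\omega(\lambda)=\log\rho_E+G_E(0,1/\alpha)\ge\log\rho_E, \tag{2.6}$$
with equality when $1/\alpha\in E$.

## 3 Cycles that Aim at a Dominant Component

In the simple method of [2], every cycle acts on the largest component. We now allow a weaker property, and allow it to fail sometimes. Fix $w\in(0,\frac14]$, $s\in[1/\kappa,1]$ and $\vartheta\in(0,1)$, and write $\ell=\log(e/s)$.

We call cycle $k$ *low* if $\mu_k<s$. A cycle that is not low is *on target* if, for some $i$,
$$|\log(\alpha_k\lambda_i)|\le w\qquad\text{and}\qquad(g_i^{(mk)})^2\ge\vartheta\|\mathbf g^{(mk)}\|^2. \tag{3.1}$$
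We choose one such $\lambda_i$ as its target. All the remaining cycles are *stray*, and $B_k$ is the number of stray cycles among the first $k$. The number $\vartheta$ affects only the $O(1)$ terms, so it may be very small.

The next lemma says that the potential of the targets cannot fall much faster anywhere than the gradient norm does. The induction on the number of distinct targets is in the spirit of Robinson's analysis of fictitious play [15].

**Lemma 3.1** *Let $k_1<\cdots<k_N$ be the cycles among the first $k$ that are on target, with targets $e^{x_1},\ldots,e^{x_N}$. Then for all real $x$,*
$$u(x):=\sum_{l=1}^NK_w(x-x_l)\ge h_k-h_0-{\sum_{t<k}}'\log^+\alpha_t-C, \tag{3.2}$$
*where the prime denotes summation over the cycles that are not on target.*

**Proof** If $N=0$, this follows from Lemma 2.1. Otherwise put
$$H_l=h_{k_l}-{\sum_{t<k_l}}'\log^+\alpha_t,\qquad\tau=-\frac{\log\vartheta}{2m},\qquad\Omega=\max_{|x|\le\log\kappa}|K_w(x)|.$$
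For $j\le l$, follow the target component $i$ of cycle $k_l$ from the start of cycle $k_j$ to the start of cycle $k_l$. The value of $p_i/m$ begins at most at $h_{k_j}$ and ends at least at $h_{k_l}-\tau$. By (2.4), cycle $k_r$ adds at most $K_w(x_l-x_r)$ to it. Any other cycle $t$ adds at most $\log^+\alpha_t$. Hence
$$\sum_{r=j}^{l-1}K_w(x_l-x_r)\ge H_l-H_j-\tau. \tag{3.3}$$
In particular, $H_{l+1}\le H_l+\tau+\Omega$.

Let $u_j(x)=\sum_{r=j}^NK_w(x-x_r)$ and $D_j=H_N-H_j-\inf u_j$. By Lemma 2.2 the infimum is attained at some $x_l$ with $l\ge j$, and we take $l$ to be the last index at which this point occurs. By (3.3), with $u_{N+1}=0$,
$$u_j(x_l)\ge H_l-H_j-\tau-\Omega+u_{l+1}(x_l).$$
If $l=N$, then $D_j\le\tau+\Omega$. If $l<N$, then
$$u_{l+1}(x_l)\ge H_N-H_{l+1}-D_{l+1}\ge H_N-H_l-\tau-\Omega-D_{l+1},$$
so that $D_j\le D_{l+1}+2(\tau+\Omega)$.

The list $x_{l+1},\ldots,x_N$ has fewer distinct members than $x_j,\ldots,x_N$. It follows by induction that $D_1\le2n(\tau+\Omega)$. Finally, Lemma 2.1 gives $H_1\le h_0+C$ and $h_{k_N}\ge h_k-C$, and (3.2) follows. *q.e.d.*

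**Theorem 3.1** *The following hold for any sequence $\theta_k\in[0.9,1.1]$ and any $\vartheta\in(0,1)$.*

*(a) For each $\gamma\in(\frac12,1)$ there is a $w$, depending only on $\gamma$, such that for every $s\in[1/\kappa,1]$*
$$k\le C_\gamma\,s^{-\gamma}\ell\,\big(s\kappa(h_0-h_k)+B_k\big)+O(1). \tag{3.4}$$

*(b) For each $E$ and $\delta>0$ there is a $w$, depending only on $E$ and $\delta$, such that if the spectrum lies in $E$ and $s=1/\kappa$, then*
$$\log\rho\le\log\rho_E+\tfrac12\delta+\log(e\kappa/\rho_E)\,\limsup_{k\to\infty}B_k/k. \tag{3.5}$$

**Proof** (a) By (2.5) and monotone convergence, we can choose $w$ so that $\int K_w(x)e^{-\gamma x}dx=-c_\gamma<0$.

A stray cycle has $\log^+\alpha_t\le\ell$. A low cycle has $s\alpha_t\ge0.9$, and so $\log^+\alpha_t\le\log(1/s)+s\alpha_t\le2\ell s\alpha_t$. Thus Lemma 3.1 gives $u\ge-R$, where
$$R=h_0-h_k+\ell(B_k+2sS_k)+C .$$
Each target satisfies $\log s-1\le x_l\le0$ and $e^{-x_l}\le2\alpha_{k_l}$. Also $K_w(x)\ge-2e^x$ for $x\le-1$. Therefore $u(x)\ge-4e^xS_k$ whenever $x\le a:=\log s-2$. Splitting the integral at $a$, we obtain
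$$c_\gamma N\le c_\gamma\sum_le^{-\gamma x_l}=-\int u(x)e^{-\gamma x}dx\le\frac{e^{-\gamma a}}\gamma R+\frac{4e^{(1-\gamma)a}}{1-\gamma}S_k .$$
There are at most $2sS_k$ low cycles, so $k\le N+B_k+2sS_k$. Now (3.4) follows from (2.2) and $s\kappa\ge1$.

(b) The continuous functions $y\mapsto\int K_w(\log\lambda-y)\,d\omega(\lambda)$ decrease, as $w\downarrow0$, to the constant $\log\rho_E$ on the compact set $\log E$, by (2.6). By Dini's theorem we can choose $w$ so that they are at most $\log\rho_E+\frac12\delta$ there.

There are no low cycles, so $N=k-B_k$. Putting $x=\log\lambda$ in (3.2) and integrating against $\omega$ gives
$$h_k\le(k-B_k)(\log\rho_E+\tfrac12\delta)+\ell B_k+O(1),$$
which implies (3.5). *q.e.d.*

## 4 The Asymptotics of the Perturbed method

A stray cycle requires two separated parts of the spectrum to carry comparable shares of the gradient. When $m\eta$ is large, the perturbation in the preceding cycle makes such a tie unlikely. The estimate does not involve $n$.

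**Lemma 4.1** *Let $\eta\le w/4$ and $s\ge1/m$. For a suitable $\vartheta>0$, the perturbed method almost surely satisfies*
$$B_k\le\frac{C_w\ell^5}{m\eta}S_k+o(k). \tag{4.1}$$

**Proof** Let $\sigma=w/8$, and let $J$ be the least integer with $e^{-J\sigma}\le s/4$, so that $J\le C_w\ell$. Divide $(0,1]$ into the cells $(e^{-(j+1)\sigma},e^{-j\sigma}]$, $0\le j<J$, and the bottom cell $(0,e^{-J\sigma}]$. The *mass* of a cell is the sum of $g_i^2$ over its eigenvalues. A cell is *heavy* if its mass is at least $\zeta\|\mathbf g\|^2$, where $\zeta=\sigma s/(4J+4)$. The other cells together carry a share of at most $\sigma s/4$. We take $\vartheta=\zeta/n$.

Suppose that, at the start of a cycle, the heavy cells lie among two adjacent cells. Let $b$ be the upper end of the highest heavy cell. If the bottom cell is heavy, then $\mu\le b+\sigma s/4<s$, and the cycle is low. Otherwise $b>s/4$ and
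$$(1-\sigma/4)e^{-2\sigma}b\le\mu\le(1+\sigma)b .$$
Every eigenvalue in a heavy cell then has $|\log(\lambda_i/\mu)|\le3\sigma$. Since $|\log\theta|\le w/2$, one of them satisfies (3.1). Thus a stray cycle must start with two nonadjacent heavy cells.

Fix such a pair $I,I'$, with $I'$ the higher, and now let $b>s/4$ be the upper end of $I'$. Then
$$\lambda'-\lambda\ge\sigma b/2\qquad\text{for }\lambda\in I,\ \lambda'\in I'. \tag{4.2}$$
Let $P_t$ be the probability that both cells are heavy after cycle $t$, given the history before that cycle. Write $a=1/\mu_t\ge1$, so that $\alpha=\alpha_t$ is uniform on an interval of length $2\eta a$.

After the cycle, the mass of $I$ is $M_I^++M_I^-$, where
$$M_I^\pm(\alpha)=\sum_{\lambda_i\in I}(g_i^{(mt)})^2\,\big(\pm(1-\alpha\lambda_i)\big)_+^{2m}.$$
If both cells are heavy, then for one of the four choices of signs the function $D(\alpha)=\log(M_{I'}^\pm/M_I^\pm)$ satisfies $|D|\le\Delta:=\log(2/\zeta)\le C_w\ell$. For each choice, $D$ is defined on an interval. On that interval $D'/(2m)$ is a weighted average of the quantities
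$$\frac{\lambda'}{\alpha\lambda'-1}-\frac\lambda{\alpha\lambda-1}=\frac{\lambda-\lambda'}{(\alpha\lambda'-1)(\alpha\lambda-1)} .$$
These have a fixed sign, so (4.2) gives $|D'|\ge m\sigma b/(1+\alpha b)^2$. Consequently
$$P_t\le\frac{C_w\ell}{m\eta}\Big(ab+\frac1{ab}\Big). \tag{4.3}$$
If $ab\ge\frac14$, this is at most $C_w\ell\alpha_t/(m\eta)$.

Now consider a maximal run of consecutive cycles with $ab<\frac14$. We claim that $P_t>0$ for at most $C_w\ell^2$ of them. We may assume that both cells have positive mass. Let $D_t$ be the logarithm of the ratio of the mass of $I'$ to that of $I$, at the start of cycle $t$. By (4.2), throughout the run
$$0.9\,\sigma mab\le D_t-D_{t+1}\le4mab . \tag{4.4}$$
If $P_t>0$, then $-\Delta\le D_t\le\Delta+4mab$. Since $mb\ge\frac14$, the quantity $X_t=D_t+\Delta+mb$ then satisfies
$$mb\le X_t\le C_w\ell\,mab\le C_w\ell m .$$
By (4.4), $X_t$ decreases throughout the run, and each cycle with $P_t>0$ removes at least the fraction $1/(C_w\ell)$ of it. As $b>s/4$, the claim follows.

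By (4.3), the run therefore contributes at most $C_w\ell^3/(m\eta b)$ to $\sum P_t$. Unless it starts at cycle $0$, it is preceded by a cycle $t$ with $1/b\le4a\le5\alpha_t$. Hence
$$\sum_{t<k}P_t\le\frac{C_w\ell^3}{m\eta}S_k+O(1).$$
By the strong law for bounded martingale differences, the number of the first $k$ cycles after which both cells are heavy is $\sum_{t<k}P_t+o(k)$ almost surely. Summing over at most $C_w\ell^2$ pairs gives (4.1). *q.e.d.*

We can now prove the main result.

**Theorem 4.1** *The following hold for the perturbed method, in every dimension and from every starting point.*

*(a) For each $\epsilon\in(0,\frac12)$ there are $\eta_0,c>0$, depending only on $\epsilon$, such that if $\eta\le\eta_0$ then almost surely*
$$\rho\le\exp\big(-c\,\min\{m\eta,\kappa\}^{1/2-\epsilon}/\kappa\big).$$

*(b) For each $E$ and $\delta>0$ there are $\eta_0,M>0$, depending only on $E$ and $\delta$, such that if the spectrum lies in $E$, $\eta\le\eta_0$ and $m\eta\ge M$, then almost surely $\rho\le e^\delta\rho_E$.*

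**Proof** (a) Let $Q=\min\{m\eta,\kappa\}$. If $Q<1$, we use (2.2). Otherwise take $\gamma=(1+\epsilon)/2$, the corresponding $w$ from Theorem 3.1(a), $\eta_0=w/4$ and $s=1/Q$. Since $1/(m\eta)\le s$, relations (3.4), (4.1) and (2.2) give
$$k\le C_\epsilon\,Q^{\gamma-1}\ell^6\,\kappa\,(h_0-h_k)+o(k).$$
The result follows because $\ell^6\le C_\epsilon Q^{\epsilon/2}$.

(b) Take $w$ from Theorem 3.1(b), $\eta_0=w/4$ and $s=1/\kappa$. If $M\ge\kappa$, then Lemma 4.1 and $S_k\le1.1\kappa k$ give $\limsup B_k/k\le C_w\ell^5\kappa/M$. For large $M$ the last term in (3.5) is at most $\frac12\delta$. *q.e.d.*

The factor $\rho_E$ cannot be improved. To see this, let $\omega_i$ be the $\omega$-measure of the set of points of $E$ whose nearest eigenvalue is $\lambda_i$, with ties broken arbitrarily. These weights sum to one.

**Theorem 4.2** *Given $E$, $\eta$ and $\delta>0$, there is a $d>0$ with the following property. Suppose that the spectrum lies in $E$, that every point of $E$ is within $d$ of an eigenvalue, and that no component of $\mathbf g^{(0)}$ is zero. Then for every $m$ the perturbed method almost surely satisfies*
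$$\liminf_{k\to\infty}\frac1{mk}\sum_i\omega_ip_i^{(k)}\ge\log\rho_E-\delta, \tag{4.5}$$
*and hence $\rho\ge e^{-\delta}\rho_E$.*

**Proof** The function $\psi(t)=\mathbb E\log|1-\theta t|$ is uniformly continuous on $[1/\kappa,\kappa]$, and the corresponding second moment is bounded there. Given the past, the increment of $\sum\omega_ip_i/m$ in cycle $k$ has mean $\sum\omega_i\psi(\lambda_i/\mu_k)$. For small $d$ this is at least $\int\psi(\lambda/\mu_k)\,d\omega-\delta$, which is at least $\log\rho_E-\delta$ by (2.6). The strong law for martingale differences with bounded variances gives (4.5). *q.e.d.*

Thus the worst almost sure factor for spectra in $E$ is always at least $\rho_E$, and it tends to $\rho_E$ as $\eta\to0$ and $m\eta\to\infty$. When the hypotheses of Theorems 4.1(b) and 4.2 both hold, we also have almost surely
$$\limsup_{k\to\infty}\frac1{mk}\sum_i\omega_i\big(q_1^{(k)}-p_i^{(k)}\big)\le2\delta . \tag{4.6}$$
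So, on average, the eigencomponents decay at nearly a common rate. This is a weak form of the levelling that is observed in [2].

## 5 The Asymptotics of the Exact method

We now take $\theta_k=1$ and $n\ge2m$, and replace the perturbation by a volume argument. We regard $\mathbf p$ as defined up to a multiple of the vector $\mathbf e$ of ones. Volume is measured in the $n-1$ coordinates $p_r-p_i$, $r\ne i$, and does not depend on the choice of $i$. A null set in this space corresponds to a null set of starting points. A cycle is the map
$$T(\mathbf p)_i=p_i+m\log|\lambda_i-\mu(\mathbf p)|,\qquad\mu(\mathbf p)=\sum_i\pi_i\lambda_i,\qquad\pi_i=\frac{e^{2p_i}}{\sum_re^{2p_r}},$$
which is defined outside the null set on which $\mu$ is an eigenvalue.

**Lemma 5.1** *The Jacobian determinant of $T$ is $1-2m$. Each point has at most one preimage with $\mu$ in a given interval $(\lambda_{i+1},\lambda_i)$.*

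**Proof** Since $\partial\mu/\partial p_r=2\pi_r(\lambda_r-\mu)$, the derivative is $I-2m\,\mathbf u\mathbf v^T$, where $u_i=1/(\lambda_i-\mu)$ and $v_r=\pi_r(\lambda_r-\mu)$. It fixes $\mathbf e$, and $\mathbf v^T\mathbf u=1$, which gives the determinant.

A preimage of $\mathbf p'$ is determined by its value of $\mu$. This value must be a zero of
$$F(\mu)=\sum_ie^{2p_i'}(\lambda_i-\mu)^{1-2m}. \tag{5.1}$$
We have $F'=(2m-1)Z$, where $Z(\mu)=\sum_ie^{2p_i'}(\lambda_i-\mu)^{-2m}>0$. So there is at most one zero between consecutive eigenvalues. *q.e.d.*

Taking preimages therefore multiplies volume by at most $(n-1)/(2m-1)$. In particular, almost every orbit is defined for all $k$. We next bound its growth by means of the two functions that Dai and Fletcher use for their simple method,
$$\Psi=\mathbf e^T\mathbf p-2mq_1,\qquad\Phi=nq_1-\mathbf e^T\mathbf p=(n-2m)q_1-\Psi\ge0 . \tag{5.2}$$
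We write $\Psi_k$ and $\Phi_k$ for their values at $\mathbf p^{(k)}$.

**Theorem 5.1** *For the exact method with $n\ge2m$, and almost every starting point, $\Phi_k=O(k^2)$. If $n>2m$, then also $\|\mathbf g^{(mk)}\|\ge\exp(-Ck^2)$ for $k\ge1$.*

**Proof** Let $\Gamma=q_1-q_2$, and define
$$t(\mathbf p)=\log^+\big(e^{-2\Gamma}/\min_i|\lambda_i-\mu|\big).$$
The eigenvalue of the largest component is within $ne^{-2\Gamma}$ of $\mu$, so (2.1) gives $q_1^{(k+1)}\le q_1^{(k)}-\Gamma+C$. At most one eigenvalue is close to $\mu$, so a cycle decreases $\mathbf e^T\mathbf p$ by at most $m(2\Gamma+t)+C$. Hence, with $t_k=t(\mathbf p^{(k)})$,
$$\Psi_{k+1}\ge\Psi_k-mt_k-C. \tag{5.3}$$

Suppose that $t(\mathbf p)\ge t_*$, where $t_*$ is large. Let $\lambda_i$ be the eigenvalue nearest to $\mu$, and let $p_j$ be the largest component with $j\ne i$. Then
$$\Big|\sum_{r\ne i}e^{2p_r}(\lambda_r-\lambda_i)\Big|\le ne^{-t_*}e^{2p_j}.$$
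Given the other components, this confines $p_j$ to an interval of length $Ce^{-t_*}$. So for $L\ge1$ the set $\{\Phi\le L,\ t\ge t_*\}$ has volume at most $CL^{n-2}e^{-t_*}$.

Put $D=1+\log n$. Summing over the shells $L-1\le\Phi<L$, we see that the set $\{t\ge Dk+n\log(2+\Phi)\}$ has volume at most $Ce^{-Dk}$ for large $k$. Its preimage under $T^k$ has volume at most $Ce^{-k}$. By the Borel-Cantelli lemma, almost every orbit has
$$t_k\le Dk+n\log(2+\Phi_k)\qquad\text{for all large }k .$$

By Lemma 2.1, $q_1^{(k)}$ is bounded above. Thus (5.2) and (5.3) show that $\bar\Phi_k=\max_{l\le k}\Phi_l$ satisfies $\bar\Phi_k\le Ck^2+Ck\log(2+\bar\Phi_k)$. It follows that $\Phi_k=O(k^2)$ and $t_k=O(k)$. Finally, $(n-2m)q_1^{(k)}\ge\Psi_k\ge-Ck^2$. *q.e.d.*

Together with Gu's theorem [6], this confirms that the real method has a transition at $n=2m$. Its convergence is almost always doubly exponential below this value, and almost never so above it.

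To obtain a rate, we show that only a few preimages of any point can start a stray cycle. We call these *stray preimages*. Define
$$\beta=\frac1{\log m}\log\frac{n+\sqrt m}{2m-1},\qquad\text{so that}\qquad\frac1{3m}\le\beta\le\frac{\log(n/m)}{\log m}. \tag{5.4}$$

**Lemma 5.2** *Let $n\ge2m$ and $8\ell/w\le m^{1/4}$. If $\vartheta$ is sufficiently small, then the exact method has $\limsup B_k/k\le5\beta$ for almost every starting point.*

**Proof** Let $\mu<\mu'\le e^{w/4}\mu$ belong to two stray preimages of $\mathbf p'$. The shares $\pi_i$ in the first preimage are the terms of $Z(\mu)$ divided by their sum, and similarly for the second.

Call $\lambda_i$ *near* if $|\log(\lambda_i/\mu)|\le w/2$, and *far* otherwise. Since (3.1) fails, each near eigenvalue has share less than $\vartheta$ in both preimages. Let $F_1$ be the part of (5.1) that comes from the far eigenvalues, and let $\bar Z=\max\{Z(\mu),Z(\mu')\}$. Because $F(\mu)=F(\mu')=0$, both $|F_1(\mu)|$ and $|F_1(\mu')|$ are at most $n\vartheta\bar Z$.

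The distance to a far eigenvalue varies by at most a factor $2$ on $[\mu,\mu']$. So if $n\vartheta\le\frac12$, then $F_1'\ge\frac12\,4^{-m}\bar Z$ on this interval. It follows that $\mu'-\mu\le4^{m+1}n\vartheta$. We choose $\vartheta$ to make this less than the smallest gap between eigenvalues.

By Lemma 5.1, the values of $\mu$ for any three preimages span at least one whole gap. Hence an interval of logarithmic length $w/4$ contains at most two stray preimages. Covering $[s,1]$ by such intervals, we find that every point has at most $8\ell/w\le m^{1/4}$ stray preimages.

Let $W(\mathbf p)=m^{1/4}$ if $\mathbf p$ starts a stray cycle, and $W(\mathbf p)=1$ otherwise. The sum of $W$ over the preimages of any point is at most $n+\sqrt m$. By Lemma 5.1 and a change of variables, for every measurable $\varphi\ge0$,
$$\int W(\mathbf p)\varphi(T\mathbf p)\,d\mathbf p\le m^\beta\int\varphi(\mathbf p)\,d\mathbf p .$$
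Applying this $k$ times, we obtain
$$\int_{\Phi_k\le k^3}m^{B_k/4}\,d\mathbf p^{(0)}\le m^{\beta k}(2k^3)^{n-1}.$$
The set on which $\Phi_k\le k^3$ and $B_k\ge5\beta k$ therefore has volume at most $m^{-\beta k/4}(2k^3)^{n-1}$, which is summable. The result follows from the Borel-Cantelli lemma and Theorem 5.1. *q.e.d.*

**Theorem 5.2** *Let $n\ge2m$, and define $\beta$ by (5.4). The following hold for the exact method, from almost every starting point.*

*(a) For each $\epsilon\in(0,\frac12)$ there is a $c>0$, depending only on $\epsilon$, such that*
$$\rho\le\exp\big(-c\,\min\{\beta^{-2},\kappa\}^{1/2-\epsilon}/\kappa\big).$$

*(b) For each $E$ and $\delta>0$ there is a $\beta_0>0$, depending only on $E$ and $\delta$, such that $\rho\le e^\delta\rho_E$ whenever the spectrum lies in $E$ and $\beta\le\beta_0$. The last condition holds if $n\le m^{1+\beta_0}$.*

**Proof** (a) Let $Q=\min\{\beta^{-2},\kappa\}$. By (2.2) we may assume that $Q$ exceeds any given constant depending on $\epsilon$. Take $\gamma=(1+\epsilon)/2$, the corresponding $w$ from Theorem 3.1(a), and $s=Q^{-(1-\epsilon)}$. Since $m\ge\sqrt Q/3$ by (5.4), Lemma 5.2 applies.

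We have $s^{-\gamma}\ell\beta\le Q^{-\epsilon^2/2}\ell$, so the term containing $B_k$ in (3.4) is eventually at most $k/2$. Therefore
$$k\le C_\epsilon\,Q^{-(1-\epsilon)^2/2}\ell\,\kappa\,(h_0-h_k)+O(1),$$
and the result follows from $\ell\le C_\epsilon Q^{\epsilon^2/2}$.

(b) Take $w$ from Theorem 3.1(b) and $s=1/\kappa$. If $\beta_0$ is small, then $m\ge1/(3\beta_0)$ is large enough for Lemma 5.2, and the last term in (3.5) is at most $\frac12\delta$. The final assertion follows from (5.4). *q.e.d.*

## 6 Discussion

The two sides of the transition found in [2] are governed by different parts of the same recurrence. For $n<2m$, the speed comes from the accuracy with which one eigencomponent is removed. For larger $n$, each cycle need only aim roughly at a dominant component. The minimum principle for the log terms then forces the rate that Leja points would give, although the method is never told the set $E$. Replacing $\mathbf g$ by $A^{1/2}\mathbf g$ shows that the convergence factor bounds also hold when $\mu_k$ is the other quotient of Barzilai and Borwein, $\mathbf g^TA^2\mathbf g/\mathbf g^TA\mathbf g$.

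Dai and Fletcher suggest that rounding errors limit the benefit of increasing $m$. Our model of stepsize errors shows two effects. By Theorem 4.2, they prevent the method from doing substantially better than $\rho_E$ on a dense spectrum, whatever the value of $m$. By Theorem 4.1, with long cycles they also remove every starting point at which the method is as slow as steepest descent.

The results have clear limits. They are asymptotic, and the $O(1)$ terms can be very large, since long cycles make the iteration highly non-monotonic. To bring (1.5) close to the order $1/\sqrt\kappa$ we need $m\eta$ of order $\kappa$. This arises in (4.3), because a short step is poor at breaking a tie between two small eigenvalues. We do not know whether much shorter cycles suffice, and we prove no acceleration for the small values of $m$ used in practice, or for the BB method.

Two questions remain open for the exact method. The first is whether the restriction on $n$ in Theorem 5.2(b) can be removed when $m$ is large. The second is whether $k^2$ can be replaced by $k$ in the lower bound of Theorem 5.1, which would show that convergence is almost always just linear for $n>2m$.
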